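# THE RADIUS OF A PRESCRIBED ERROR BOUND MODULUS FOR CONIC INEQUALITIES, WITH AN EXACT FORMULA FOR DIFFERENTIABLE DATA IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a dually compact ordering cone, Hu and He gave a lower bound for the size of the smallest perturbation that pushes the error bound modulus of a conic inequality below a given level $\kappa$. We prove lower bounds for this radius that hold for arbitrary closed convex cones in Banach spaces and imply theirs. Suppose that the function is Fréchet differentiable and that the perturbed functions are cone-convex, or continuous and quasi-subsmooth. Then our bound is an explicit expression in the derivative. It equals the radius in Hilbert spaces, for every cone and every $\kappa$, and is within a factor three of it in Banach spaces. For w-quasi-subsmooth perturbed functions we obtain a second exact formula, valid for differentiable data in Euclidean spaces when the cone contains its dual.

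**Key words:** *error bound modulus, perturbation, conic inequality, radius theorem*

**Mathematics Subject Classification:** *49J52, 49J53, 90C31*

## 1 Introduction

An error bound estimates the distance to the solution set of a system by the amount by which the system is violated. Such estimates go back to Hoffman [7] and underlie exact penalties, sensitivity results and linear convergence rates. In these applications the value of the constant matters. Since data are rarely known exactly, one wants to know how large an error in the data a given constant can survive.

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and order $Y$ by a closed convex cone $K\ne Y$. Adjoin a greatest element to obtain $Y^\bullet=Y\cup\{\infty_Y\}$. For $F:X\to Y^\bullet$ and $\bar x\in\operatorname{dom}F$, let $S(F)$ be the solution set of
$$F(x)\le_K F(\bar x).\tag{CIE}$$
The *error bound modulus* $\operatorname{Er}(F)$ is the supremum of all $\tau\ge0$ such that
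$$\tau\, d(x,S(F))\le d(F(x)-F(\bar x),-K)\quad\text{for all }x\text{ near }\bar x,$$
where $d(\infty_Y,-K)=+\infty$. A perturbation $H:X\to Y$ is measured by
$$\|H\|_{\bar x}:=\limsup_{x\to\bar x}\frac{\|H(x)-H(\bar x)\|}{\|x-\bar x\|}.$$
For $\kappa>0$, Hu and He [8] introduced the radii
$$\mathcal R_i(\kappa):=\inf\{\|H\|_{\bar x}\mid F+H\in\mathcal F_i,\ \operatorname{Er}(F+H)<\kappa\}\qquad(i=1,2,3).$$
Here $\mathcal F_1$, $\mathcal F_2$ and $\mathcal F_3$ consist of the w-quasi-subsmooth, the continuous quasi-subsmooth, and the $K$-convex functions with closed epigraph. These classes, the subdifferential $\partial_KF(\bar x)$ and dual compactness are defined in Sections 2 and 3. Write $\operatorname{bd}\Omega:=\operatorname{cl}\Omega\setminus\operatorname{int}\operatorname{cl}\Omega$ and
$$D:=d(0,\operatorname{bd}\partial_KF(\bar x)).$$

For convex real-valued functions, Kruger, Ngai and Théra [10] showed that a perturbation of size $\varepsilon$ preserving convexity leaves a modulus of at least $D-\varepsilon$. Kruger, López and Théra [9] identified $D$ as the size at which the worst modulus reaches zero. Zheng and Ng [14] established stability for subsmooth conic inequalities with $\operatorname{int}K\neq\emptyset$. The result that we improve is the following [8, Theorems 3.3, 3.5 and 3.6].

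**Theorem 1.1 (Hu and He).** *Let $K$ be dually compact with constant $M$. Let $F$ have closed epigraph and be w-quasi-subsmooth at $\bar x$, with $0\notin\operatorname{bd}\partial_KF(\bar x)$. Then*
$$\mathcal R_i(\kappa)\ge D-\kappa M\qquad(0<\kappa<D/M)$$
*for $i=2,3$, and also for $i=1$ if $X$ and $Y$ are Asplund spaces.*

This estimate depends on $F$ only through $D$. The number $D$ takes every multiplier into account, although only multipliers that become active outside the solution set can lower the modulus. As a result, the estimate can be void while the radius is comparable with $D$ (Example 3.9).

Our main result determines the radius. Suppose that $F:X\to Y$ has closed epigraph and has Fréchet derivative $A$ at $\bar x$. Put
$$\rho_2(\kappa)=\inf\max\{\|z-Au\|,\ \|x^*-A^*y^*\|\},\tag{1.1}$$
where the infimum is over unit vectors $u\in X$, unit vectors $y^*$ in the dual cone $K^+$, and $z\in Y$, $x^*\in X^*$ such that
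$$\|x^*\|<\kappa,\qquad d(z,-K)=\langle y^*,z\rangle\le\langle x^*,u\rangle.\tag{1.2}$$
Define $\rho_1(\kappa)$ in the same way, with $\langle x^*,u\rangle$ replaced by its positive part. We prove the following for every $\kappa>0$.

- In Hilbert spaces, $\mathcal R_2(\kappa)=\mathcal R_3(\kappa)=\rho_2(\kappa)$ for every cone. In Banach spaces both radii lie between $\rho_2(\kappa)$ and $3\rho_2(\kappa)$ (Theorem 3.6).
- In Euclidean spaces with $K^+\subset K$, we have $\mathcal R_1(\kappa)=\rho_1(\kappa)$ (Theorem 3.7). This covers orthants, second-order cones, semidefinite cones and their products.

The lower estimates come from a theorem that needs neither differentiability nor any condition on the cone (Theorem 3.3). It implies Theorem 1.1 and does not use the Asplund property.

The maximum of a primal and a dual residual in (1.1) is modelled on the constants of Dontchev, Gfrerer, Kruger and Outrata [4], which build on Gfrerer's critical limit set [5]. That work and [6, 15] concern the loss of metric subregularity rather than a prescribed modulus. The modulus of a fixed real-valued function is studied in [11], and its continuity for linear inequality systems in [2]. We know of no earlier formula for $\mathcal R_i(\kappa)$ for general cones.

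## 2 Preliminaries

We write $S_X$ for the unit sphere, $B(x,r)$ and $B[x,r]$ for open and closed balls, and $[t]_+=\max\{t,0\}$. For $u\in S_X$, the symbol $u^*$ denotes a functional with $\|u^*\|=\langle u^*,u\rangle=1$. We set $\inf\emptyset=+\infty$.

Let $\Omega$ be closed and $a\in\Omega$. The Clarke tangent cone $T(\Omega,a)$ consists of all $h$ such that, whenever $\Omega\ni a_n\to a$ and $t_n\to0^+$, there are $h_n\to h$ with $a_n+t_nh_n\in\Omega$. It is a closed convex cone [3], and its polar is the Clarke normal cone $N(\Omega,a)$.

Let $K^+=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\}$ and $\mathcal I_{K^+}=K^+\cap S_{Y^*}$. For $G:X\to Y^\bullet$ put $\operatorname{epi}_KG=\{(x,y)\in X\times Y\mid G(x)\le_Ky\}$. As in [14], for $x\in\operatorname{dom}G$,
$$D_e^*G(x)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{epi}_KG,(x,G(x)))\},\qquad \partial_KG(x):=D_e^*G(x)(\mathcal I_{K^+}).$$
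Every tangent cone to an epigraph contains $\{0\}\times K$. Hence $D_e^*G(x)(y^*)\neq\emptyset$ implies $y^*\in K^+$.

Throughout, $\varphi(y):=d(y,-K)$. This function is sublinear and $1$-Lipschitz, it majorizes every element of $\mathcal I_{K^+}$, and
$$\partial\varphi(z)=\{y^*\in K^+\mid\|y^*\|\le1,\ \langle y^*,z\rangle=\varphi(z)\}.\tag{2.1}$$
In particular, $\partial\varphi(z)\subset\mathcal I_{K^+}$ when $\varphi(z)>0$.

A function is *$K$-convex* if its epigraph is convex. We call $\Phi:X\to Y$ *$K$-sublinear* if it is continuous, positively homogeneous and $K$-convex. For $y^*\in K^+$ we then put $\Phi^*(y^*):=\{x^*\mid x^*\le y^*\circ\Phi\}$. This weak\* compact convex set has support function $y^*\circ\Phi$, so
$$d(x^*,\Phi^*(y^*))=\sup_{\|x\|\le1}\big(\langle x^*,x\rangle-\langle y^*,\Phi(x)\rangle\big).\tag{2.2}$$

**Lemma 2.1.** *Let $T\subset X\times Y$ be a closed convex cone, $q$ a continuous sublinear function on $Y$, and $\tau\ge0$. Suppose that $\tau\|h\|+q(b)\ge0$ for all $(h,b)\in T$. Then there are $x^*$ and $y^*$ with $\|x^*\|\le\tau$, $y^*\le q$ and $\langle x^*,h\rangle\le\langle y^*,b\rangle$ on $T$.*

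*Proof.* The origin minimizes the continuous convex function $\tau\|h\|+q(b)$ over $T$. Apply the sum rule of convex analysis. □

**Lemma 2.2.** *Let $y^*\in\mathcal I_{K^+}$ and $\varphi(z)-\langle y^*,z\rangle\le\delta<1$. Then there are $z'\in Y$ and $w^*\in\mathcal I_{K^+}$ with $\langle w^*,z'\rangle=\varphi(z')$, $\|z'-z\|\le\sqrt\delta$ and $\|w^*-y^*\|\le2\sqrt\delta$.*

*Proof.* The functional $y^*$ is a $\delta$-subgradient of $\varphi$ at $z$. The Brøndsted–Rockafellar theorem [1] gives $z'$ and $v^*\in\partial\varphi(z')$ within $\sqrt\delta$ of $z$ and $y^*$. Put $w^*=v^*/\|v^*\|$. If $\varphi(z')>0$, then $w^*=v^*$. Otherwise $\langle w^*,z'\rangle=0=\varphi(z')$. □

The operator in the next lemma is a special case of Parrott's norm-preserving completion [12]. Hilbert spaces are identified with their duals.

**Lemma 2.3.** *Let $X,Y$ be Hilbert spaces and $A:X\to Y$ a bounded linear operator. Let $u\in S_X$, $y^*\in S_Y$, $z\in Y$, $x^*\in X$ and*
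$$\mu>\max\{\|z-Au\|,\|x^*-A^*y^*\|\}.$$
*Put $c=\langle y^*,z\rangle$ and $s=\langle x^*,u\rangle$. Then there are a number $t$ between $c$ and $s$ and a linear operator $L$ such that $\|L-A\|\le\mu$, $\operatorname{rank}(L-A)\le2$, and*
$$Lu=z+(t-c)y^*,\qquad L^*y^*=x^*+(t-s)u.$$

*Proof.* Put $a=\langle y^*,Au\rangle$. Let $t$ be the point nearest to $a$ in the closed interval with endpoints $c$ and $s$, and let $\gamma=t-a$. Then
$$z+(t-c)y^*-Au=\gamma y^*+w_0,\qquad x^*+(t-s)u-A^*y^*=\gamma u+\zeta_0,$$
with $w_0\perp y^*$ and $\zeta_0\perp u$. Since $|\gamma|\le\min\{|c-a|,|s-a|\}$, both vectors have norm less than $\mu$. Thus $\|w_0\|$ and $\|\zeta_0\|$ are less than $\omega:=\sqrt{\mu^2-\gamma^2}$.

The maps $U:X\to\mathbb R^2$ and $V:\mathbb R^2\to Y$ given by
$$Ux=(\langle u,x\rangle,\langle\zeta_0,x\rangle/\omega),\qquad V(\lambda_1,\lambda_2)=\lambda_1y^*+\lambda_2w_0/\omega$$
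are therefore contractions. Put
$$L=A+V\begin{pmatrix}\gamma&\omega\\ \omega&-\gamma\end{pmatrix}U.$$
The matrix has norm $\mu$, and direct substitution gives $(L-A)u=\gamma y^*+w_0$ and $(L-A)^*y^*=\gamma u+\zeta_0$. □

## 3 Main Results

After translations, we assume that $\bar x=0$ and that $F$ and all its perturbations vanish at $0$. Let $\Gamma$ be the set of functions $G:X\to Y^\bullet$ with closed epigraph and $G(0)=0$.

Following [14], $G\in\Gamma$ is *quasi-subsmooth* at $0$ if for all $\eta,m>0$ there is $\delta>0$ such that
$$\langle x^*,x-v\rangle\le\langle y^*,G(x)-G(v)\rangle+\eta\|x-v\|\tag{3.1}$$
whenever $x,v\in B(0,\delta)\cap\operatorname{dom}G$, $y^*\in\mathcal I_{K^+}$, $x^*\in D_e^*G(v)(y^*)$ and $\|x^*\|\le m$. It is *w-quasi-subsmooth* at $0$ if this is required only for $v=0$. The classes of [8] are
$$\begin{aligned}
\mathcal F_1&=\{G\in\Gamma\mid G\text{ is w-quasi-subsmooth at }0\},\\
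\mathcal F_2&=\{G\in\Gamma\mid G\text{ is quasi-subsmooth at }0\text{ and continuous near }0\},\\
\mathcal F_3&=\{G\in\Gamma\mid G\text{ is }K\text{-convex}\}.
\end{aligned}$$
Members of $\mathcal F_3$ satisfy (3.1) with $\eta=0$. In particular, $K$-sublinear functions belong to all three classes.

The cone $K$ is *dually compact* [13] if some compact set $C\subset Y$ satisfies $\|y^*\|\le\max_{h\in C}\langle y^*,h\rangle$ for all $y^*\in K^+$. The constant in Theorem 1.1 is $M=\max_{h\in C}\|h\|\ge1$.

Fix $F\in\Gamma$ and $\kappa>0$. For $r>0$ put
$$\theta_r(x^*,y^*):=\frac1r\sup\{\langle x^*,x\rangle-\langle y^*,F(x)\rangle\mid x\in\operatorname{dom}F,\ \|x\|\le r\}.$$

**Definition 3.1.** Let $\beta_1(\kappa)$ be the infimum of all $\varepsilon\ge0$ for which there is a net $(x_\alpha,z_\alpha,y_\alpha^*)$ in $(\operatorname{dom}F\setminus\{0\})\times Y\times\mathcal I_{K^+}$, with $x_\alpha\to0$ and $y_\alpha^*$ weak\* convergent to some $y^*$, such that

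(a) $\limsup\big\|z_\alpha-F(x_\alpha)/\|x_\alpha\|\big\|\le\varepsilon$;

(b) $\limsup\varphi(z_\alpha)<\kappa$ and $\varphi(z_\alpha)-\langle y_\alpha^*,z_\alpha\rangle\to0$;

(c) $d(0,D_e^*F(0)(y^*))<\kappa+\varepsilon\|y^*\|$.

Define $\beta_2(\kappa)$ by requiring in addition that

(d) there are $x_\alpha^*\in X^*$ and $r_\alpha\to0^+$ with
$$\limsup\|x_\alpha^*\|<\kappa,\qquad\limsup\theta_{r_\alpha}(x_\alpha^*,y_\alpha^*)\le\varepsilon,\qquad\limsup\Big(\varphi(z_\alpha)-\frac{\langle x_\alpha^*,x_\alpha\rangle}{\|x_\alpha\|}\Big)\le0.$$

Condition (b) says that the multiplier is asymptotically active at the perturbed value. Condition (d) ties that value to an approximate linear minorant of $y_\alpha^*\circ F$. The next lemma refines the variational argument of [14, Lemma 4.3] so as to keep this information.

**Lemma 3.2.** *Let $G\in\Gamma$, $E=\operatorname{epi}_KG$ and $\tau>\operatorname{Er}(G)$. There is a sequence $x_n\to0$ in $\operatorname{dom}G\setminus\{0\}$ for which $u_n=x_n/\|x_n\|$ and $z_n=G(x_n)/\|x_n\|$ have the following properties.*

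(i) *For all $(h,b)\in T(E,0)$, $\limsup(\varphi(z_n)-\tau\|h-u_n\|)\le\|b\|$. In particular, $\limsup\varphi(z_n)\le\tau$.*

(ii) *There are a net of indices $n_\alpha\to\infty$, elements $y_\alpha^*\in\mathcal I_{K^+}$ with a weak\* limit $y^*$, and $x^*\in D_e^*G(0)(y^*)$, such that $\|x^*\|\le\tau$ and $\varphi(z_{n_\alpha})-\langle y_\alpha^*,z_{n_\alpha}\rangle\to0$.*

(iii) *If $G\in\mathcal F_2\cup\mathcal F_3$, then for large $n$ there are $y_n^*\in\mathcal I_{K^+}$ and $x_n^*\in D_e^*G(x_n)(y_n^*)$ such that $\limsup\|x_n^*\|\le\tau$ and $\varphi(z_n)-\langle y_n^*,z_n\rangle\to0$.*

*Proof.* Since $\tau>\operatorname{Er}(G)$, there are $(a_n,e_n)\in E$ with $a_n\to0$ and $\|e_n\|<\tau d(a_n,S(G))\le\tau\|a_n\|$. Put $\eta_n=1/(n+1)$. Apply Ekeland's principle to $(x,y)\mapsto\|y\|$ on $E$, with the norm $\tau\|x\|+\eta_n\|y\|$. It gives $(x_n,v_n)\in E$ with $\|v_n\|+\tau\|x_n-a_n\|\le\|e_n\|$ and
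$$\|v_n\|\le\|y\|+\tau\|x-x_n\|+\eta_n\|y-v_n\|\qquad\forall(x,y)\in E.\tag{3.2}$$
Thus $(x_n,v_n)\to0$ and $x_n\notin S(G)$, so $x_n\ne0$ and $v_n\ne0$. Taking $(x,y)=0$ in (3.2) gives
$$\varphi(G(x_n))\le\|v_n\|\le\tau\|x_n\|/(1-\eta_n).\tag{3.3}$$

Put $c_n=v_n-G(x_n)\in K$ and $C_n=K-\mathbb R_+c_n$. Define
$$q_n(b)=\lim_{s\downarrow0}\frac{\|v_n+sb\|-\|v_n\|}{s}+\eta_n\|b\|,\qquad\Lambda_n=\{w^*\in Y^*\mid w^*\le q_n,\ w^*\ge0\text{ on }C_n\}.$$
Each $w^*\in\Lambda_n$ lies in $K^+$, vanishes at $c_n$, and satisfies $\langle w^*,v_n\rangle\ge-q_n(-v_n)=(1-\eta_n)\|v_n\|$. Hence
$$1-\eta_n\le\|w^*\|\le1+\eta_n,\qquad\frac{1-\eta_n}{1+\eta_n}\|v_n\|\le\Big\langle\frac{w^*}{\|w^*\|},G(x_n)\Big\rangle\le\varphi(G(x_n)).$$
Together with (3.3), this yields
$$\varphi(z_n)-\langle w^*/\|w^*\|,z_n\rangle\to0\quad\text{uniformly in }w^*\in\Lambda_n.\tag{3.4}$$

(i) Choose $(h_n,b_n)\to(h,b)$ with $\|x_n\|(h_n,b_n)\in E$. Insert this point in (3.2), divide by $\|x_n\|$ and use (3.3).

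(ii) If $k\in C_n$, then $(x_n,v_n+sk)\in E$ for small $s>0$. So $q_n\ge0$ on $C_n$ by (3.2). It follows that
$$p_n(b):=\inf_{k\in C_n}q_n(b+k)$$
is sublinear, with $-q_n(-b)\le p_n(b)\le q_n(b)$. Its linear minorants are exactly the elements of $\Lambda_n$. Thus $\Lambda_n\neq\emptyset$, and $p_n$ is its support function.

Fix $(h,b)\in T(E,0)$ and choose $k_n\in C_n$ with $q_n(b+k_n)<p_n(b)+1/n$. Choose $s_n\to0^+$ so small that $E\ni(x_n,v_n+s_nk_n)\to0$ and
$$\|v_n+s_n(b+k_n)\|+\eta_ns_n\|b+k_n\|\le\|v_n\|+s_n(p_n(b)+1/n).$$
By the definition of the Clarke tangent cone, there are $(h_n,b_n)\to(h,b)$ with $(x_n+s_nh_n,\,v_n+s_n(k_n+b_n))\in E$. Now (3.2) gives
$$0\le p_n(b)+1/n+2\|b_n-b\|+\tau\|h_n\|.$$
Let $p$ be the pointwise limit of $p_n$ along a free ultrafilter $\mathcal U$ on $\mathbb N$. Then $p$ is continuous and sublinear, and $\tau\|h\|+p(b)\ge0$ on $T(E,0)$. Lemma 2.1 gives $y^*\le p$ and $x^*\in D_e^*G(0)(y^*)$ with $\|x^*\|\le\tau$.

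To approximate $y^*$, take $y_1,\dots,y_m\in Y$. Put $Jw^*=(\langle w^*,y_j\rangle)_j\in\mathbb R^m$ and $y_\lambda=\sum_j\lambda_jy_j$. In the Euclidean norm,
$$d(Jy^*,J\Lambda_n)=\max_{|\lambda|\le1}\big(\langle y^*,y_\lambda\rangle-p_n(y_\lambda)\big)\le\max_{|\lambda|\le1}(p-p_n)(y_\lambda).$$
The right side tends to $0$ along $\mathcal U$, because the $p_n$ are equi-Lipschitz. So every weak\* neighborhood of $y^*$ meets $\Lambda_n$ for arbitrarily large $n$. This gives a net $w_\alpha^*\in\Lambda_{n_\alpha}$, with $n_\alpha\to\infty$, that converges weak\* to $y^*$. Since $\|w_\alpha^*\|\to1$, the elements $y_\alpha^*=w_\alpha^*/\|w_\alpha^*\|$ have the same limit, and (3.4) applies.

(iii) By (3.2), $\tau\|h\|+q_n(b)\ge0$ on $T_n:=T(E,(x_n,v_n))$. Lemma 2.1 gives $(\xi_n^*,-w_n^*)\in N(E,(x_n,v_n))$ with $\|\xi_n^*\|\le\tau$ and $w_n^*\le q_n$. We claim that, for large $n$,
$$w_n^*\in\Lambda_n,\qquad\xi_n^*\in D_e^*G(x_n)(w_n^*).$$

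If $E$ is convex, then $\langle\xi_n^*,x-x_n\rangle\le\langle w_n^*,y-v_n\rangle$ on $E$. Hence $w_n^*\ge0$ on $C_n$. In particular $\langle w_n^*,c_n\rangle=0$, so $v_n$ may be replaced by $G(x_n)$ in this inequality. This proves the claim for $\mathcal F_3$.

If $G$ is continuous at $x_n$, every sequence in $E$ converging to $(x_n,v_n)$ has the form $(x_m',G(x_m')+c_m')$ with $G(x_m')\to G(x_n)$ and $K\ni c_m'\to c_n$. The directions $(0,-c_m')$ show that $(0,-c_n)\in T_n$, so $\{0\}\times C_n\subset T_n$. Translation by $(0,c_m')$ shows that $T(E,(x_n,G(x_n)))\subset T_n$. This proves the claim for $\mathcal F_2$.

Finally, divide $(\xi_n^*,w_n^*)$ by $\|w_n^*\|$ and use (3.4). □

**Theorem 3.3.** *Let $X,Y$ be Banach spaces, $K\ne Y$ a closed convex cone, $F\in\Gamma$ and $\kappa>0$.*

(i) *We have $\mathcal R_1(\kappa)\ge\beta_1(\kappa)$, and $\mathcal R_i(\kappa)\ge\beta_2(\kappa)\ge\beta_1(\kappa)$ for $i=2,3$.*

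(ii) *If $K$ is dually compact, $F\in\mathcal F_1$ and $0\notin\operatorname{bd}\partial_KF(0)$, then $\beta_1(\kappa)\ge D-\kappa M$.*

*Proof.* (i) Let $G=F+H\in\mathcal F_i$, with $\varepsilon:=\|H\|_0<\infty$ and $\operatorname{Er}(G)<\tau<\kappa$. The sequences $x_n,z_n$ of Lemma 3.2 satisfy (a). We shall find multipliers satisfying (b) along a subnet, with weak\* limit $y^*$, and an element $x^*$ such that
$$\|x^*\|\le\tau,\qquad\langle x^*,x\rangle\le\langle y^*,G(x)\rangle+o(\|x\|)\quad(x\in\operatorname{dom}F).\tag{3.5}$$

For $i=1$, use Lemma 3.2(ii). If $y^*\ne0$, then (3.5) follows from w-quasi-subsmoothness applied to $(x^*,y^*)/\|y^*\|$. If $y^*=0$, replace $x^*$ by $0$.

For $i=2,3$, use Lemma 3.2(iii). Given $\eta>0$, there is $\delta>0$ such that, for all $x\in B(0,\delta)\cap\operatorname{dom}F$ and all large $n$ (independently of $x$), we have $\|H(x)\|\le(\varepsilon+\eta)\|x\|$ and
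$$\langle x_n^*,x-x_n\rangle\le\langle y_n^*,G(x)-G(x_n)\rangle+\eta\|x-x_n\|.$$
The choice $x=0$ gives $\langle y_n^*,z_n\rangle\le\langle x_n^*,u_n\rangle+\eta$, which yields the last condition in (d). Since $\langle y_n^*,G(x_n)\rangle\to0$, we also have
$$\langle x_n^*,x\rangle\le\langle y_n^*,G(x)\rangle+\eta\|x\|+\gamma_n,\tag{3.6}$$
where $\gamma_n\to0$ does not depend on $x$. Hence $\limsup_n\theta_r(x_n^*,y_n^*)\le\varepsilon+2\eta$ for each $r<\delta$. As $\eta$ is arbitrary, a diagonal choice gives (d) along a subsequence. Pass to a subnet on which $(x_n^*,y_n^*)$ converges weak\* to some $(x^*,y^*)$. Then (3.6) gives (3.5).

It remains to verify (c). Since $y^*\in K^+$, (3.5) implies
$$\langle y^*,y\rangle+(\tau+\varepsilon\|y^*\|)\|x\|\ge-o(\|x\|)\qquad((x,y)\in\operatorname{epi}_KF).$$
Therefore $\langle y^*,b\rangle+(\tau+\varepsilon\|y^*\|)\|h\|\ge0$ on $T(\operatorname{epi}_KF,0)$. Lemma 2.1 with $q=y^*$ gives $d(0,D_e^*F(0)(y^*))\le\tau+\varepsilon\|y^*\|$, so (c) holds.

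(ii) Let a net satisfy (a)–(c). Suppose first that $0\notin\operatorname{cl}\partial_KF(0)$, so that $D=d(0,\partial_KF(0))$. We use compactness as in [8]. The bounded net $y_\alpha^*$ converges uniformly on $C$, so $M\|y^*\|\ge\max_{h\in C}\langle y^*,h\rangle\ge1$. By (c), $D\|y^*\|<\kappa+\varepsilon\|y^*\|$. Hence $\varepsilon\ge D-\kappa M$.

Suppose next that $0\in\operatorname{int}\operatorname{cl}\partial_KF(0)$. Fix $0<D'<D$ and $\eta>0$. For every $x$ there is $x^*\in\partial_KF(0)$ with $\|x^*\|\le D'+\eta$ and $\langle x^*,x\rangle\ge(D'-\eta)\|x\|$. W-quasi-subsmoothness then gives, as in [14, Theorem 4.1],
$$\liminf_{x\to0}\varphi(F(x))/\|x\|\ge D.\tag{3.7}$$
By (a) and (b), $\varepsilon\ge D-\kappa\ge D-\kappa M$. □

The bounds become explicit when $F$ has a first-order approximation. We say that $F$ has the *$K$-sublinear derivative* $\Phi$ if $\operatorname{dom}F=X$, $\Phi$ is $K$-sublinear and $\|F-\Phi\|_0=0$. A Fréchet derivative is an example. So is the directional derivative of a finite convex function on $\mathbb R^n$.

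Let $\mathcal Q_1$ be the set of $(u,z,x^*,y^*)\in S_X\times Y\times X^*\times\mathcal I_{K^+}$ such that
$$\|x^*\|<\kappa,\qquad\varphi(z)=\langle y^*,z\rangle\le[\langle x^*,u\rangle]_+.$$
Let $\mathcal Q_2$ be the subset on which $\langle x^*,u\rangle\ge0$. The *cost* of a quadruple is
$$\max\{\|z-\Phi(u)\|,\ d(x^*,\Phi^*(y^*))\},$$
and $\rho_j(\kappa)$ denotes the infimum of the cost over $\mathcal Q_j$. For $\Phi=A$ linear this agrees with (1.1)–(1.2). Both infima are finite, since $z=0$ and $x^*=0$ are allowed.

**Theorem 3.4.** *Let $F\in\Gamma$ have a $K$-sublinear derivative $\Phi$, where $K\neq Y$ is any closed convex cone.*

(i) *For $i=2,3$, we have $\mathcal R_i(\kappa)\ge\beta_2(\kappa)=\rho_2(\kappa)$.*

(ii) *If $X$ and $Y$ are finite dimensional, then $\mathcal R_1(\kappa)\ge\rho_1(\kappa)$.*

(iii) *If $F\in\mathcal F_1$ and $0\notin\operatorname{bd}\partial_KF(0)$, then $\rho_2(\kappa)\ge\rho_1(\kappa)\ge D-\kappa$.*

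*Proof.* If $x^*\in\Phi^*(y^*)$, then $\langle x^*,x\rangle-\langle y^*,y\rangle\le o(\|x\|)$ on $\operatorname{epi}_KF$. Hence
$$\Phi^*(y^*)\subset D_e^*F(0)(y^*).\tag{3.8}$$
By (2.2), $\theta_r(x^*,y^*)\to d(x^*,\Phi^*(y^*))$ as $r\to0^+$, uniformly on $X^*\times\mathcal I_{K^+}$. The limit is Lipschitz in $(x^*,y^*)$.

(i) Given a quadruple in $\mathcal Q_2$, take $x_n=u/n$ and $r_n=1/n$, and keep $z,x^*,y^*$ constant. By (3.8), conditions (a)–(d) hold with $\varepsilon$ equal to the cost. So $\beta_2(\kappa)\le\rho_2(\kappa)$.

Conversely, let a net satisfy (a)–(d), and put $u_\alpha=x_\alpha/\|x_\alpha\|$. By Lemma 2.2, we can change $z_\alpha$ and $y_\alpha^*$ by terms tending to $0$ so that $\varphi(z_\alpha)=\langle y_\alpha^*,z_\alpha\rangle$. Then add to $x_\alpha^*$ the term $[\varphi(z_\alpha)-\langle x_\alpha^*,u_\alpha\rangle]_+u_\alpha^*$, which also tends to $0$. The resulting quadruples eventually lie in $\mathcal Q_2$, and their costs have upper limit at most $\varepsilon$. Thus $\rho_2(\kappa)\le\beta_2(\kappa)$, and Theorem 3.3 applies.

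(ii) Let $G=F+H\in\mathcal F_1$, with $\varepsilon=\|H\|_0<\infty$ and $\operatorname{Er}(G)<\tau<\kappa$. Use Lemma 3.2(i) and (ii), and put $T=T(E,0)$. The $z_n$ are bounded, so along a subnet $(u_{n_\alpha},z_{n_\alpha})\to(u,z)$. Then
$$u\in S_X,\qquad y^*\in\mathcal I_{K^+},\qquad\langle y^*,z\rangle=\varphi(z),\qquad\|z-\Phi(u)\|\le\varepsilon.$$
By w-quasi-subsmoothness and (2.2),
$$d(\xi^*,\Phi^*(w^*))\le\varepsilon\quad\text{for }w^*\in\mathcal I_{K^+},\ \xi^*\in D_e^*G(0)(w^*).\tag{3.9}$$
If $\varphi(z)=0$, then $(u,z,x^*,y^*)$ belongs to $\mathcal Q_1$ and has cost at most $\varepsilon$.

Suppose that $\varphi(z)>0$. For $(\xi^*,-w^*)\in N(E,0)$ with $w^*\ne0$, w-quasi-subsmoothness tested at the points $x_{n_\alpha}$ gives $\langle\xi^*,u\rangle\le\langle w^*,z\rangle$. The same holds when $w^*=0$: add $\lambda(x^*,-y^*)$ and let $\lambda\downarrow0$. Hence $(u,z)\in T$ by the bipolar theorem.

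Since $T+(\{0\}\times K)\subset T$, Lemma 3.2(i) gives
$$\varphi(z)\le\varphi(b)+\tau\|h-u\|\qquad\forall(h,b)\in T.$$
So $(u,z)$ minimizes the right side over $T$. The convex optimality condition gives $w^*\in\partial\varphi(z)\subset\mathcal I_{K^+}$ and $\xi^*\in D_e^*G(0)(w^*)$ with $\|\xi^*\|\le\tau$ and $\langle\xi^*,u\rangle=\langle w^*,z\rangle$. Then $(u,z,\xi^*,w^*)\in\mathcal Q_2\subset\mathcal Q_1$, and its cost is at most $\varepsilon$ by (3.9).

(iii) Take a quadruple in $\mathcal Q_1$. If $0\notin\operatorname{cl}\partial_KF(0)$, then (3.8) gives $d(x^*,\Phi^*(y^*))\ge D-\kappa$. Otherwise (3.7) gives $\varphi(\Phi(u))\ge D$, so $\|z-\Phi(u)\|\ge D-\kappa$. □

For the reverse inequalities we need functions with a small modulus.

**Lemma 3.5.** *Let $\Psi$ be $K$-sublinear, $u\in S_X$, $y^*\in\mathcal I_{K^+}$, $x^*\in\Psi^*(y^*)$ and $s=\langle x^*,u\rangle$.*

(i) *If $s>0$, then $\operatorname{Er}(\Psi)\le\|x^*\|\,\varphi(\Psi(u))/s$.*

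(ii) *Suppose that $s<0$ and $\Psi(x)=Qx+\psi(x)e$, where $Q$ is bounded and linear, $\psi$ is continuous and sublinear, and*
$$e\in K,\qquad\|e\|=\langle y^*,e\rangle=1,\qquad Q^*y^*=0,\qquad Qu\in-K,\qquad\psi(u)=0.$$
*Then there is $G:X\to Y$ in $\mathcal F_1$ with $\|G-\Psi\|_0=0$ and $\operatorname{Er}(G)\le\|x^*\|$.*

*Proof.* (i) We have $x^*\le0$ on $S(\Psi)$. Hence $d(\lambda u,S(\Psi))\ge\lambda s/\|x^*\|$ for all $\lambda>0$, while $\varphi(\Psi(\lambda u))=\lambda\varphi(\Psi(u))$.

(ii) Here $x^*\le y^*\circ\Psi=\psi$. Put $a_n=4^{-n}u$. The balls $U_n=B[a_n,4^{-n}/2]$ are pairwise disjoint. Define
$$\delta_n(x)=\tfrac1n\big[4^{-n}/2-\|x-a_n\|\big]_+,\qquad g_n=\max\big\{\psi-\delta_n,\ \min\{\langle x^*,\cdot-a_n\rangle,\ \psi+\delta_n\}\big\}.$$
Let $g=g_n$ on $U_n$ and $g=\psi$ elsewhere, and put $G(x)=Qx+g(x)e$. On $U_n$ we have $|g(x)-\psi(x)|\le\delta_n(x)\le\|x\|/n$. So $G$ is continuous and $\|G-\Psi\|_0=0$.

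The inequality
$$g_n(x+h)-g_n(x)\le\psi(h)+\|h\|/n$$
holds because it holds for each of the three functions defining $g_n$. Near each nonzero point of $B(0,4^{-m})$, the function $g$ coincides with some $g_n$ with $n\ge m$. Subdividing a segment, and using continuity at $0$, we obtain
$$g(x+h)-g(x)\le\psi(h)+\|h\|/m\qquad(x,\,x+h\in B(0,4^{-m})).$$
Since $e\in K$, it follows that $(h,\Psi(h))\in T(\operatorname{epi}_KG,0)$ for every $h$. Therefore $D_e^*G(0)(w^*)\subset\Psi^*(w^*)$ for all $w^*\in\mathcal I_{K^+}$. Together with $\|G-\Psi\|_0=0$, this gives $G\in\mathcal F_1$.

Near $a_n$ we have $\langle y^*,G(x)\rangle=g(x)=\langle x^*,x-a_n\rangle$. Thus all solutions near $a_n$ satisfy $\langle x^*,x-a_n\rangle\le0$. For $x=a_n-\lambda u$ with $\lambda>0$ small, it follows that $d(x,S(G))\ge\lambda|s|/\|x^*\|$. On the other hand,
$$G(x)=(4^{-n}-\lambda)Qu+\lambda|s|e,$$
so $\varphi(G(x))\le\lambda|s|$. Such points accumulate at $0$, and hence $\operatorname{Er}(G)\le\|x^*\|$. □

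We use the lemma as follows. Suppose that $F$ has the $K$-sublinear derivative $\Phi$, and that $G:X\to Y$ lies in $\mathcal F_i$ with $\operatorname{Er}(G)<\kappa$. Taking $H=G-F$ gives
$$\mathcal R_i(\kappa)\le\|G-\Phi\|_0.\tag{3.10}$$

**Theorem 3.6.** *Let $K\ne Y$ be any closed convex cone and $\kappa>0$. Let $F:X\to Y$ belong to $\Gamma$ and have Fréchet derivative $A$ at $0$.*

(i) *If $X,Y$ are Banach spaces, then $\rho_2(\kappa)\le\mathcal R_i(\kappa)\le3\rho_2(\kappa)$ for $i=2,3$.*

(ii) *If $X,Y$ are Hilbert spaces, then $\mathcal R_2(\kappa)=\mathcal R_3(\kappa)=\rho_2(\kappa)$. Moreover,*
$$\rho_2(\kappa)^2=\inf_{\substack{u\in S_X,\ y^*\in\mathcal I_{K^+}\\ 0\le c<\kappa}}\Big\{(a-c)^2+\big(\max\{p,\ q-\sqrt{\kappa^2-c^2}\}\big)^2\Big\},\tag{3.11}$$
*where*
$$a=\langle y^*,Au\rangle,\qquad p=d\big(Au-ay^*,\,(-K)\cap\{y^*\}^\perp\big),\qquad q=\|A^*y^*-au\|.$$

*Proof.* The lower bounds are Theorem 3.4(i). For the upper bounds, take $(u,z,x^*,y^*)\in\mathcal Q_2$ with cost less than $\mu$. Put $c=\varphi(z)$ and $s=\langle x^*,u\rangle$, so that $0\le c\le s$.

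(i) Adding a small positive multiple of $u^*$ to $x^*$, we may assume that $s>0$. Take $\eta>0$ with $(1+\eta)\|x^*\|<\kappa$, and $y_0$ with $\langle y^*,y_0\rangle=1$ and $\|y_0\|\le1+\eta$. Put $w=z-Au$. Adapting the rank-two operator of [4, Proposition 2.2], set
$$Lx=Ax+\langle x^*-A^*y^*,x\rangle y_0+\langle u^*,x\rangle\big(w-\langle y^*,w\rangle y_0\big).$$
Then $\|L-A\|\le(3+2\eta)\mu$, $L^*y^*=x^*$ and $Lu=z+(s-c)y_0$. Hence $\varphi(Lu)\le(1+\eta)s$, and Lemma 3.5(i) gives $\operatorname{Er}(L)<\kappa$. Apply (3.10), and let $\eta\downarrow0$ and $\mu\downarrow\rho_2(\kappa)$.

(ii) Let $t\in[c,s]$ and $L$ be given by Lemma 2.3. Since $0\le t\le s$,
$$\|L^*y^*\|\le\|x^*\|<\kappa,\qquad\langle L^*y^*,u\rangle=t,\qquad\varphi(Lu)\le t.\tag{3.12}$$
Put $L_\eta=L+\eta\langle u,\cdot\rangle y^*$ for $\eta>0$. Then $\varphi(L_\eta u)\le t+\eta=\langle L_\eta^*y^*,u\rangle$. Lemma 3.5(i) gives $\operatorname{Er}(L_\eta)\le\|L^*y^*\|+\eta$, which is less than $\kappa$ for small $\eta$. By (3.10),
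$$\mathcal R_i(\kappa)\le\mu\qquad(i=1,2,3).\tag{3.13}$$
This proves the equalities.

The quadruple $(u,Lu,L^*y^*,y^*)$ lies in $\mathcal Q_2$ and has cost at most $\mu$. So in computing $\rho_2(\kappa)$ we may require $s=c$.

Next, $\varphi(z)=\langle y^*,z\rangle=c$ holds exactly when $c\ge0$ and
$$z=cy^*-k\quad\text{for some }k\in K\cap\{y^*\}^\perp.\tag{3.14}$$
Sufficiency is clear. For necessity, project onto $-K$ to write $z=v-k$ with $k\in K$ and $\|v\|=c$. Then $c=\langle y^*,v\rangle-\langle y^*,k\rangle$ forces $v=cy^*$ and $k\perp y^*$.

Similarly, $x^*=cu+\xi$ with $\xi\perp u$ and $\|\xi\|^2<\kappa^2-c^2$. Minimizing over $k$ and $\xi$, the squares of the two terms in the cost have infima
$$(a-c)^2+p^2\qquad\text{and}\qquad(a-c)^2+\big[q-\sqrt{\kappa^2-c^2}\big]_+^2.$$
This gives (3.11). □

**Theorem 3.7.** *Let $X,Y$ be finite dimensional Hilbert spaces, and let $K\neq Y$ satisfy $K^+\subset K$. Let $F:X\to Y$ belong to $\Gamma$ and have derivative $A$ at $0$. Then $\mathcal R_1(\kappa)=\rho_1(\kappa)$ for every $\kappa>0$.*

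*Proof.* By Theorem 3.4(ii), it suffices to prove $\mathcal R_1(\kappa)\le\mu$ whenever some $(u,z,x^*,y^*)\in\mathcal Q_1$ has cost less than $\mu$. If $s=\langle x^*,u\rangle\ge0$, this is (3.13).

Let $s<0$. Then $z\in-K$ and $z\perp y^*$. Lemma 2.3 gives $t\in[s,0]$ and $L$ with $\|L-A\|\le\mu$ and $Lu=z+ty^*$. The vector $\xi=L^*y^*$ satisfies $\|\xi\|\le\|x^*\|<\kappa$ and $\langle\xi,u\rangle=t$. If $t=0$, then (3.12) holds, and (3.13) follows as before.

Suppose that $t<0$. Let $P$ be the orthogonal projection onto $\{y^*\}^\perp$, and put $a=\langle y^*,Au\rangle$. The function
$$\nu(x)=\big(\mu^2\|x\|^2-\|P(L-A)x\|^2\big)^{1/2}$$
is a seminorm, and $|\langle\xi-A^*y^*,x\rangle|\le\nu(x)$ because $\|L-A\|\le\mu$. Moreover,
$$\nu(u)^2=\mu^2-\|P(z-Au)\|^2\ge a^2.$$
By the Hahn–Banach theorem there is $b\in X$ with $|\langle b,\cdot\rangle|\le\nu$ and $\langle b,u\rangle=-a$. Define
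$$\psi(x)=\max\{\langle\xi,x\rangle,\ \langle A^*y^*+b,x\rangle\},\qquad\Psi(x)=PLx+\psi(x)y^*.$$
Since $|\psi(x)-\langle A^*y^*,x\rangle|\le\nu(x)$, we have $\|\Psi(x)-Ax\|\le\mu\|x\|$.

Also $y^*\in K^+\subset K$, so $\Psi$ is $K$-sublinear, and $\psi(u)=0$ and $PLu=z\in-K$. Apply Lemma 3.5(ii) with $Q=PL$, $e=y^*$ and $\xi$ in place of $x^*$. It gives $G\in\mathcal F_1$ with $\|G-A\|_0\le\mu$ and $\operatorname{Er}(G)<\kappa$. Now use (3.10). □

The bounds of Theorem 3.4 are also attained for nonsmooth real-valued functions.

**Proposition 3.8.** *Let $Y=\mathbb R$ and $K=\mathbb R_+$, and let $F\in\Gamma$ have a $K$-sublinear derivative $\Phi$. Then $\mathcal R_2(\kappa)=\mathcal R_3(\kappa)=\rho_2(\kappa)$. If $\dim X<\infty$, then also $\mathcal R_1(\kappa)=\rho_1(\kappa)$.*

*Proof.* Take $(u,z,x^*,1)\in\mathcal Q_1$ with cost less than $\mu$, and put $s=\langle x^*,u\rangle$. If $s=0$, add a small positive multiple of $u^*$ to $x^*$. Thus we may assume that $s\neq0$.

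We have $|[s]_+-\Phi(u)|\le\mu$. For $s<0$ this holds because $z=0$. For $s>0$ it follows from $z\le s$ and (2.2). Hence the sublinear function
$$\psi=\max\{x^*,\ \Phi+([s]_+-\Phi(u))u^*\}$$
satisfies $\|\psi-\Phi\|_0\le\mu$, $x^*\le\psi$ and $\psi(u)=[s]_+$.

If $s>0$, Lemma 3.5(i) and (3.10) give $\mathcal R_i(\kappa)\le\mu$ for all $i$. If $s<0$, Lemma 3.5(ii) with $Q=0$ and $e=1$ gives $\mathcal R_1(\kappa)\le\mu$. Theorem 3.4 supplies the reverse inequalities. □

**Example 3.9.** Let $X=\mathbb R^2$ and $Y=\mathbb R^3$ be Euclidean, let $K=\mathbb R^3_+$, and let
$$F(x)=Ax=(x_1+x_2,\ \ell x_1,\ \ell x_2),\qquad\ell\ge2.$$
Then $A^*y^*=(y_1^*+\ell y_2^*,\,y_1^*+\ell y_3^*)$ and $D=\sqrt2$. With the best constant $M=1$, Theorem 1.1 gives $\mathcal R_i(\kappa)\ge\sqrt2-\kappa$. We claim that, for each $\kappa>0$,
$$\lim_{\ell\to\infty}\mathcal R_1(\kappa)=\max\{1,\sqrt2-\kappa\},\qquad\lim_{\ell\to\infty}\mathcal R_i(\kappa)=\sqrt{1+[1-\kappa]_+^2}\quad(i=2,3).$$

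By Theorems 3.6 and 3.7, it suffices to estimate $\rho_1$ and $\rho_2$. For the upper estimates take $u=(-1,0)$, $z=(0,-\ell,0)$ and $y^*=(1,0,0)$. Optimize over $x^*=(\lambda,\lambda)$ for $\rho_1$, and over $x^*=(0,\lambda)$ for $\rho_2$.

For the lower estimates, take quadruples in $\mathcal Q_1$ of bounded cost as $\ell\to\infty$. Then $\varphi(Au)$ and $A^*y^*$ stay bounded. Along a subsequence, with inequalities read componentwise,
$$u\to\bar u\le0,\qquad y_1^*\to1,\qquad A^*y^*\to\bar a\ge(1,1),\qquad x^*\to\bar x^*.$$
By (3.14), $z_1\ge0$ eventually. So the lower limit of the cost is at least $|\bar u_1+\bar u_2|\ge1$, and at least $\|\bar a-\bar x^*\|\ge\sqrt2-\kappa$. In $\mathcal Q_2$ we also have $\langle\bar x^*,\bar u\rangle\ge0$, so one coordinate of $\bar x^*$ is nonpositive. Then $\|\bar a-\bar x^*\|^2\ge1+[1-\kappa]_+^2$. This proves the claim.

For $\kappa=1/2$ and large $\ell$ we thus have $D-\kappa<\mathcal R_1(\kappa)<\mathcal R_2(\kappa)$. For every $\kappa\ge\sqrt2$, Theorem 1.1 gives no information, whereas all three radii tend to $1$.

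**Remark 3.10.** Theorem 3.3 contains Theorem 1.1, and the other assertions of [8, Theorems 3.3, 3.5 and 3.6] follow by letting $\kappa\downarrow0$. Theorem 3.6 needs neither dual compactness nor the condition $0\notin\operatorname{bd}\partial_KF(0)$. Its proof shows that, in Hilbert spaces, changes of rank at most two in the derivative are as harmful as arbitrary perturbations within $\mathcal F_2$ or $\mathcal F_3$. Example 3.9 shows that this fails for $\mathcal F_1$.

If $Au=0$ for some $u\in S_X$, then taking $z=0$ and $x^*$ parallel to $A^*y^*$ gives
$$\rho_1(\kappa)=\rho_2(\kappa)=\Big[\inf_{y^*\in\mathcal I_{K^+}}\|A^*y^*\|-\kappa\Big]_+.$$
The coupling in (1.2) therefore matters only for injective derivatives, which is the usual situation for linear matrix inequalities.

**Remark 3.11.** We have not determined the radii in all cases. For nonsmooth $F$ with $\dim Y>1$ we prove only lower bounds. For differentiable $F$ with non-Hilbert norms and $\dim Y>1$, the factor three remains. The exact value of $\mathcal R_1(\kappa)$ is obtained only in the settings of Theorem 3.7 and Proposition 3.8.
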